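\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{model}{Model}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}

\title{A short proof of first-order changepoint localization\\ by Euclidean mirrors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Lubberts, Athreya, Park and Priebe showed that a piecewise linear fit to the estimated Euclidean mirror localizes a first-order changepoint in a network time series. We derive their error bound from two short lemmas. The first compares the fit with the truth at three sampled times. The second reads the estimated mirror, up to a scalar that the estimator ignores, directly from its eigenvalue equation. We also prove the required estimate for network distances, so no earlier result on mirrors is assumed. The argument makes the unspecified constant in the bound explicit, and gives consistency for $m$ networks on $n$ vertices under the weaker growth condition $\log m=o(n)$.
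\end{abstract}

\tableofcontents

\section{Introduction}

Communication networks and developing neural tissue change from each observation to the next. For such data one wants to find the time at which the rate of change shifts. Chen et al.\ \cite{chen} call this a \emph{first-order changepoint}, and they locate it with the \emph{Euclidean mirror} of Athreya et al.\ \cite{athreya}. Each network is embedded spectrally, the embeddings are compared in pairs, and classical multidimensional scaling (CMDS) converts the resulting distances into one real number per network. A broken line is fitted to these numbers in the $l_\infty$ norm, and its knot $\hat t$ estimates the changepoint $t^*$.

The main result of \cite{chen}, Theorem~3.6 there, bounds $|\hat t-t^*|$ when the mirror is asymptotically a broken line. We give a simpler proof, based on two observations.

First, suppose that $\hat t<t^*$. The fit is affine to the right of $\hat t$, while the true curve bends there. Their values at three sampled times already show that they cannot be close unless $\hat t$ is near $t^*$.

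Second, multiplying the data by a nonzero scalar does not move $\hat t$. It is therefore enough that \emph{some multiple} of the estimated mirror be close to the true mirror $x$. CMDS computes a leading eigenvector $u$ of a matrix $xx^\top+R$, and the equation
\[
\hat\lambda u=(x^\top u)\,x+Ru
\]
displays such a multiple, together with its error in every coordinate.

\subsection{Comparison to previous work}

In \cite{chen}, the authors import two results from \cite{athreya}: a concentration bound for the estimated distances, and a Frobenius norm perturbation theorem for CMDS. In their Appendices~C--F they specialize the latter, pass from sampled values to interpolating functions, and compute the distance between broken lines with different knots. The last step is a linear program with eight constraints, solved by enumerating active sets in the Karush--Kuhn--Tucker conditions. We keep one idea from that proof, which is to compare the optimal fit with the broken line whose knot is the sampled time nearest $t^*$. Lemmas~\ref{lem:knot} and~\ref{lem:eig} below replace the linear program, the interpolation arguments and the CMDS perturbation theorem.

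We know of no other proof of this bound. In \cite{misalign}, the authors study mirrors under vertex misalignment and use a least squares localizer. In \cite{ezoe}, Ezoe and Hisano prove a localization bound for a least squares fit to a different network trajectory, by verifying a separation condition between piecewise templates.

The tools we use are familiar elsewhere. The three-point comparison is the simplest case of de la Vall\'ee Poussin's method for lower bounds in uniform approximation; see \cite{cheney}. Reading an eigenvalue equation row by row is the usual starting point of entrywise eigenvector analysis \cite{abbe,cape}, and entrywise bounds for CMDS appear in \cite{little}. What keeps this step short here is that the scale and sign of the eigenvector need no control. Our distance estimate is a finite-sample version of \cite[Theorem~6]{athreya}. Its proof bounds adjacency matrices by matrix concentration, as in \cite{oliveira}, and uses a variant of the Procrustes inequalities of Tu et al.\ \cite{tu} and Arias-Castro et al.\ \cite{arias}.

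\subsection{Organization of paper}

Section~\ref{sec:model} recalls the setting, Section~\ref{sec:cp} states the results, and Section~\ref{sec:disc} discusses them. The proofs follow in the appendices. The localization argument is in Appendices~\ref{app:lemmas} and~\ref{app:main}. Appendix~\ref{app:dist} proves the distance estimate, which \cite{chen} quotes from earlier work. Appendix~\ref{app:cor} treats the applications and is not needed for the main theorem.

\section{Main model and prior results}\label{sec:model}

\subsection{Notation}

For a vector, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ is the maximum norm. For a matrix, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $\sigma_d$ is the $d$th largest singular value, and
\[
\|R\|_{2\to\infty}=\max_{\|v\|=1}\|Rv\|_\infty\le\|R\|_2 .
\]
The letter $W$ ranges over orthogonal $d\times d$ matrices, and $t_+=\max\{t,0\}$.

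The sampled times form a set $\cT=\{t_1<\dots<t_m\}\subset[0,T]$ with mesh $\rho=\max_i(t_{i+1}-t_i)$. We identify a function of time with its vector of values on $\cT$. In particular, $\|f\|_\infty$ is always a maximum over the sampled times. Throughout, $m\ge2$ and $n\ge\max\{d,2\}$.

\subsection{Model formulation and key definitions}

The definitions in this section are those of \cite{athreya,chen}.

\begin{definition}[Latent position process network time series]
A \emph{latent position process} (LPP) is a family of random vectors $X_t\in\R^d$ on one probability space such that, for each $t$, any two points in the support of $X_t$ have inner product in $[0,1]$. Draw $n$ independent trajectories, and let the rows of $\bX_t\in\R^{n\times d}$ be their values at time $t$. Given the trajectories, the observed adjacency matrices $\bA_t$, $t\in\cT$, are independent random dot product graphs: $\bA_t$ is symmetric with zero diagonal, and its entries above the diagonal are independent Bernoulli variables with means $(\bX_t\bX_t^\top)_{ij}$.
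\end{definition}

\begin{definition}[Mirror]
Put
\[
d_{MV}(X_s,X_t)=\min_W\big\|\EE[(X_s-WX_t)(X_s-WX_t)^\top]\big\|_2^{1/2}.
\]
Let $\cD^{(2)}$ be the $m\times m$ matrix with entries $d_{MV}(X_{t_i},X_{t_j})^2$, let $P=I-\mathbf{1}\mathbf{1}^\top/m$, and let $E=-\frac12P\cD^{(2)}P$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_m$. The \emph{first dimension of the mirror} is an eigenvector $x\in\R^m$ for $\lambda_1$, scaled so that $\|x\|^2=\lambda_1$. Its linear interpolant in time is denoted by $\tilde\psi_1^{(m)}$.
\end{definition}

In the next definition the LPP and the sampled times may depend on $m$, while $d$ and $T$ are fixed.

\begin{definition}[Asymptotic realizability]\label{def:asy}
The LPP is \emph{asymptotically Euclidean $1$-realizable with asymptotic mirror} $\psi_0:[0,T]\to\R$ if its sampled distances are Euclidean, so that $E\succeq0$, and the following hold as $m\to\infty$:
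\begin{enumerate}
\item[(i)] $\beta_m:=\sup_{t\in[0,T]}|\tilde\psi^{(m)}_1(t)-w_m\psi_0(t)|\to0$ for some signs $w_m\in\{\pm1\}$;
\item[(ii)] $\max_{s,t\in\cT}\big|d_{MV}(X_s,X_t)-|\psi_0(s)-\psi_0(t)|\big|\to0$;
\item[(iii)] $\lambda_1=\Theta(m)$;
\item[(iv)] $\lambda_1^{-1}\sum_{i\ge2}\lambda_i^2=O(1/m)$.
\end{enumerate}
\end{definition}

Because the distances are Euclidean, $E$ is the matrix called $E_{\psi^{(m)}}$ in \cite[Theorem~3.6]{chen}.

\subsection{Random walk latent position processes}

The principal example in \cite{chen} is a walk whose jump probability changes once.

\begin{model}[In-fill random walk]\label{mod:walk}
Fix $t^*\in(0,1)$ and distinct $p,q\in(0,1)$. Let $t_i=i/m$ and $X_{t_i}=(\xi_1+\dots+\xi_i)/m$, where the $\xi_k$ are independent Bernoulli variables with mean $p$ if $t_k\le t^*$ and mean $q$ otherwise.
\end{model}

\begin{theorem}[{\cite[Theorem~2.17]{chen}}]\label{thm:walk}
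Model~\ref{mod:walk} is asymptotically Euclidean $1$-realizable with asymptotic mirror $\psi_Z(t)=pt+(q-p)(t-t^*)_++c_0$, where $c_0$ is chosen so that $\int_0^1\psi_Z=0$.
\end{theorem}

The eigenvalue equation gives a short proof of this result too; see Appendix~\ref{app:cor}.

\section{Changepoint analysis}\label{sec:cp}

\subsection{Estimation of distances from network realizations}

The adjacency spectral embedding of $\bA_t$ is $\hat\bX_t=\hat U|\hat S|^{1/2}$, where the diagonal matrix $\hat S$ holds the $d$ eigenvalues of largest modulus and $\hat U$ holds corresponding orthonormal eigenvectors. On $n\times d$ matrices define the pseudometric
\[
\hat d_{MV}(Y,Z)=n^{-1/2}\min_W\|Y-ZW\|_2 .
\]
Let $\widehat\cD^{(2)}$ have entries $\hat d_{MV}(\hat\bX_{t_i},\hat\bX_{t_j})^2$, and put $\hat E=-\frac12P\widehat\cD^{(2)}P$. The \emph{estimated mirror} is $\hat\psi=\hat\lambda^{1/2}u$, where $\hat\lambda$ is the largest eigenvalue of $\hat E$ and $u$ is a unit eigenvector for it.

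Randomness enters the analysis only through
\[
\delta=\max_{i,j}\big|\widehat\cD^{(2)}_{ij}-\cD^{(2)}_{ij}\big|.
\]
To state a bound on $\delta$, choose $B_t\in(0,1]$ and $\kappa\in[0,1]$ such that
\begin{equation}\label{eq:kappa}
\|X_t\|\le B_t\ \text{ a.s.},\qquad \EE[X_tX_t^\top]\succeq\kappa B_t^2I_d\qquad(t\in\cT).
\end{equation}
This is no restriction, since $B_t=1$ and $\kappa=0$ always work. When the second moment matrices have rank $d$, as is assumed throughout \cite{athreya}, one can take $\kappa>0$. In Model~\ref{mod:walk} one can take $B_t=t$ and $\kappa=\min\{p,q\}^2$ for every $m$.

\begin{theorem}[Estimation of distances]\label{thm:dist}
Suppose that $\eta:=\sqrt{\log(mn)/n}\le1$. With probability at least $1-3d^2n^{-2}$,
\[
\delta\le K_d\,\theta,\qquad\text{where }\ \theta:=\frac{\eta}{\sqrt{\max\{\kappa,\eta\}}}\le\sqrt\eta
\]
and $K_d$ depends only on $d$.
\end{theorem}

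\subsection{Consistency of the localizing estimator}\label{sec:cons}

Call a function $a't+b'+\Delta'(t-s)_+$ with $\Delta'\ne0$ a \emph{broken line with knot} $s$.

\begin{definition}[$l_\infty$ localization estimator]
Given $y\in\R^m$, minimize $\|h-y\|_\infty$ over all $s\in\cT$ and all broken lines $h$ with knot $s$. Any minimizing $s$ is an \emph{optimal knot for} $y$. The estimator $\hat t$ is any optimal knot for $\hat\psi$.
\end{definition}

The next theorem is \cite[Theorem~3.6]{chen}, with the constant $C$ there equal to $6$.

\begin{theorem}[Localization]\label{thm:main}
Let the LPP be asymptotically Euclidean $1$-realizable with asymptotic mirror
\[
\psi_0(t)=at+b+\Delta(t-t^*)_+,\qquad\Delta\neq0,
\]
where $0=t_1<t^*<t_m=T$. Put $\tau=\min\{t^*,T-t^*\}$. There are thresholds $m_0$ and $n_0=n_0(m)$ such that for $m\ge m_0$ and $n\ge n_0$, with probability at least $1-3d^2n^{-2}$,
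\begin{equation}\label{eq:main}
|\hat t-t^*|\le\left(\frac{6\,m\log n}{\sqrt n\sqrt{\lambda_1}\,|\Delta|}+\frac{6\sqrt{\sum_{i\ge2}\lambda_i^2}}{\sqrt{\lambda_1}\,|\Delta|}+\frac{4\beta_m}{|\Delta|}+2\rho\right)\frac T\tau .
\end{equation}
Moreover, if one $\kappa>0$ satisfies \eqref{eq:kappa} for all $m$, then $n_0$ does not depend on $m$.
\end{theorem}

\begin{remark}
The statement in \cite{chen} asks that $m$ and $n$ be sufficiently large, without saying how the thresholds are related. Its probabilistic input is the event $\delta\le n^{-1/2}\log n$, which \cite{athreya} establishes for fixed sampled times and second moments of full rank. Our proof gives \eqref{eq:main} on that event with $n_0$ independent of $m$, so it applies wherever that input does. We do not assert a uniform $n_0$ for every family with $\kappa\to0$. Such families are covered, uniformly in $m$, by the next corollary.
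\end{remark}

\begin{corollary}\label{cor:cons}
In the setting of Theorem~\ref{thm:main}, there is a constant $K$, independent of $m$ and $n$, such that with probability at least $1-3d^2n^{-2}$,
\[
|\hat t-t^*|\le K\big(\theta+m^{-1/2}+\beta_m+\rho\big).
\]
Thus $\hat t$ is consistent whenever $m,n\to\infty$, $\rho\to0$ and $\log m=o(n)$.
\end{corollary}

\begin{corollary}\label{cor:walk}
In Model~\ref{mod:walk}, there is $K=K(p,q,t^*)$ such that with probability at least $1-3n^{-2}$,
\[
|\hat t-t^*|\le K\left(\sqrt{\frac{\log(mn)}{n}}+\frac1m\right).
\]
\end{corollary}

The corresponding consistency statements in \cite{chen} require $m\log^2n=o(n)$.

\section{Conclusion and Discussion}\label{sec:disc}

The $l_\infty$ localizer depends only on the direction of the estimated mirror, and its error is controlled by the largest coordinate error of a suitable multiple. Working with that quantity shortens the proof. It also explains the factor $\sqrt m$ in the first term of \eqref{eq:main}, which arises when a maximum over times is bounded by a Euclidean norm, and which is absent from the corollaries. We have not examined whether the rates in the corollaries are optimal.

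\appendix

\section{Supporting lemmas for Section~\ref{sec:cons}}\label{app:lemmas}

\begin{lemma}[Three sampled times]\label{lem:knot}
Let $f(t)=at+b+\Delta(t-t^*)_+$, with $\Delta\ne0$ and $0=t_1<t^*<t_m=T$. Every optimal knot $\hat t$ for a vector $y$ satisfies
\[
|\hat t-t^*|\le\left(\frac{4\|y-f\|_\infty}{|\Delta|}+\frac{3\rho}2\right)\frac T\tau .
\]
\end{lemma}

\begin{proof}
Let $h$ be an optimal fit with knot $\hat t$, and put $\varepsilon=\|y-f\|_\infty$. Replacing $t^*$ in $f$ by the nearest sampled time gives a competitor within $|\Delta|\rho/2$ of $f$. Hence $\|h-y\|_\infty\le\varepsilon+|\Delta|\rho/2$, and
\[
\|h-f\|_\infty\le2\varepsilon+|\Delta|\rho/2 .
\]
Time reversal preserves broken lines and their changes of slope, so assume $\hat t\le t^*$. Let $r$ be the last sampled time not exceeding $t^*$, and write $r=(1-\mu)\hat t+\mu T$ with $\mu\in[0,1]$. The functional
\[
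\Lambda g=(1-\mu)g(\hat t)+\mu g(T)-g(r)
\]
vanishes on functions that are affine on $[\hat t,T]$. Thus $\Lambda h=0$ and $\Lambda f=\mu\Delta(T-t^*)$, which gives
\[
\mu|\Delta|\tau\le|\Lambda(f-h)|\le2\|f-h\|_\infty\le4\varepsilon+|\Delta|\rho .
\]
To finish, use $t^*-\hat t\le\mu T+\rho$ and $\rho\le\rho T/(2\tau)$.
\end{proof}

\begin{lemma}[The eigenvalue equation]\label{lem:eig}
Suppose that $\hat E=zz^\top+R$, where $z\neq0$ and $\|R\|_2\le\|z\|^2/4$. Then some nonzero multiple $y$ of $\hat\psi$ satisfies
\[
\|y-z\|_\infty\le\sqrt2\,\|R\|_{2\to\infty}/\|z\| .
\]
\end{lemma}

\begin{proof}
Compare the Rayleigh quotients of $\hat E$ at $u$ and at $z$:
\[
(z^\top u)^2+\|R\|_2\ \ge\ \hat\lambda\ \ge\ \|z\|^2-\|R\|_2 .
\]
So $\hat\lambda>0$ and $(z^\top u)^2\ge\|z\|^2/2$. Since $\hat\lambda u=(z^\top u)z+Ru$, we may take
\[
y=\frac{\hat\lambda u}{z^\top u}=z+\frac{Ru}{z^\top u}.\qedhere
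\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
With $H=\widehat\cD^{(2)}-\cD^{(2)}$, write
\[
\hat E=xx^\top+R,\qquad R=(E-xx^\top)-\tfrac12PHP .
\]
Here $\|E-xx^\top\|_2=\lambda_2$, and the entries of $H$ are at most $\delta$ in modulus. The projection $P$ does not increase $\|\cdot\|$ and at most doubles $\|\cdot\|_\infty$. Therefore
\[
\|R\|_2\le\lambda_2+m\delta/2,\qquad\|R\|_{2\to\infty}\le\lambda_2+\sqrt m\,\delta .
\]
By (iii) and (iv) of Definition~\ref{def:asy}, there are $c,c'>0$ and $m_0$ such that $cm\le\lambda_1\le c'm$ and $\lambda_2\le\lambda_1/8$ for $m\ge m_0$. If also $\delta\le c/4$, then $\|R\|_2\le\lambda_1/4$, and Lemma~\ref{lem:eig} with $z=x$ gives a nonzero multiple $y$ of $\hat\psi$ with
\[
\|y-w_m\psi_0\|_\infty\le\sqrt2\,(\sqrt m\,\delta+\lambda_2)/\sqrt{\lambda_1}+\beta_m .
\]
A nonzero multiple of a broken line is a broken line with the same knot, so $\hat t$ is also an optimal knot for $y$. Apply Lemma~\ref{lem:knot} with $f=w_m\psi_0$. As $4\sqrt2<6$, we obtain, whenever $m\ge m_0$ and $\delta\le c/4$,
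\begin{equation}\label{eq:det}
|\hat t-t^*|\le\left(\frac{6(\sqrt m\,\delta+\lambda_2)}{\sqrt{\lambda_1}\,|\Delta|}+\frac{4\beta_m}{|\Delta|}+\frac{3\rho}2\right)\frac T\tau .
\end{equation}

It remains to insert Theorem~\ref{thm:dist}. We may assume $m\le n$. Otherwise the first term in \eqref{eq:main} is at least $6\log n/(\sqrt{c'}|\Delta|)$, which exceeds $T$ for large $n$, and there is nothing to prove. Hence $\eta\le\sqrt{2\log n/n}\le1$.

If $\kappa>0$, then on the event of Theorem~\ref{thm:dist} we have $\delta\le n^{-1/2}\log n\le c/4$ once $n$ exceeds a threshold depending only on $d$, $\kappa$ and $c$. Then \eqref{eq:det} implies \eqref{eq:main} term by term. If $\kappa=0$, we still have $\delta\le K_d\sqrt\eta\to0$. For $n\ge n_0(m)$, therefore, $\delta\le c/4$ and the term containing $\delta$ in \eqref{eq:det} is at most $\rho/2$, which again gives \eqref{eq:main}.
\end{proof}

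\section{Proof of Theorem~\ref{thm:dist}}\label{app:dist}

We use two standard concentration inequalities.
\begin{itemize}
\item \emph{Hoeffding} \cite{hoeffding}. The average of $n$ independent variables with values in $[-B,B]$ differs from its mean by more than $Br$ with probability at most $2e^{-nr^2/2}$.
\item \emph{Matrix Bernstein} \cite[Theorem~1.4]{tropp}. If $Z_k$ are independent centered symmetric $n\times n$ matrices with $\|Z_k\|_2\le1$ and $\|\sum_k\EE Z_k^2\|_2\le v$, then
\[
\PP\Big[\big\|\textstyle\sum_kZ_k\big\|_2\ge r\Big]\le2n\exp\Big(-\dfrac{r^2/2}{v+r/3}\Big).
\]
For $L>0$ and $r=3(\sqrt{vL}+L)$, the right side is at most $2ne^{-3L}$.
\end{itemize}

The following lemma is, up to its constant, a consequence of \cite[Theorem~1]{arias}. We prove it directly, aligning the two matrices as in \cite{tu}.

\begin{lemma}\label{lem:proc}
For $X,Y\in\R^{n\times d}$, the number $\zeta=\min_W\|Y-XW\|_2$ satisfies
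\[
\zeta\max\{\zeta,\sigma_d(X)\}\le2\|YY^\top-XX^\top\|_2 .
\]
\end{lemma}

\begin{proof}
By the singular value decomposition, we may replace $X$ by some $XW$ so that $Y^\top X$ is symmetric and positive semidefinite. Put $U=Y-X$, $V=Y+X$ and $M=YY^\top-XX^\top$. Then $V^\top U$ is symmetric and $2M=UV^\top+VU^\top$. Let $\omega=\|U\|_2\ge\zeta$, and take a unit vector $z$ with $U^\top Uz=\omega^2z$. Then
\[
2\|M\|_2\,\omega\|Vz\|\ \ge\ 2(Vz)^\top M(Uz)=\|V^\top Uz\|^2+\omega^2\|Vz\|^2,
\]
so $\omega\|Vz\|\le2\|M\|_2$. Finally, $(Yz)^\top(Xz)\ge0$ gives both $\|Vz\|\ge\|Uz\|=\omega$ and $\|Vz\|\ge\|Xz\|\ge\sigma_d(X)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
Put $L=\log(mn)=n\eta^2$. Note that $L\ge1$ and $\eta\le\theta\le1$.

\emph{Sampling the trajectories.} Apply Hoeffding's inequality with $r=2\eta$ to the $m^2d^2$ entries of the matrices $\bX_s^\top\bX_t/n$. Outside an event of probability at most $2d^2n^{-2}$,
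\begin{equation}\label{eq:mom}
\big\|\bX_s^\top\bX_t/n-\EE[X_sX_t^\top]\big\|_2\le2d\eta B_sB_t\qquad(s,t\in\cT).
\end{equation}
Expand $(\bX_s-\bX_tW)^\top(\bX_s-\bX_tW)/n$ into four terms. By \eqref{eq:mom}, it is within $8d\eta$ of $\EE[(X_s-W^\top X_t)(X_s-W^\top X_t)^\top]$ for every $W$. Taking norms and minimizing over $W$ gives
\begin{equation}\label{eq:samp}
\big|\hat d_{MV}(\bX_s,\bX_t)^2-d_{MV}(X_s,X_t)^2\big|\le8d\eta .
\end{equation}

\emph{Sampling the edges.} Condition on the trajectories and let $\bN_t=\bA_t-\bX_t\bX_t^\top$. Its diagonal part has norm at most $1\le L$. Its off-diagonal part is a sum of independent centered matrices, one for each pair of vertices. The edge probabilities are at most $B_t^2$, so the matrix Bernstein inequality applies with $v=nB_t^2$. Outside an event of probability at most $2mne^{-3L}\le n^{-2}$,
\begin{equation}\label{eq:noise}
\|\bN_t\|_2\le4n\eta(B_t+\eta)\qquad(t\in\cT).
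\end{equation}

\emph{Embedding.} Assume \eqref{eq:mom} and \eqref{eq:noise}. By Weyl's inequality, all eigenvalues of $\bA_t$ are at least $-\|\bN_t\|_2$, and at most $d$ of them exceed $\|\bN_t\|_2$. In passing from $\bA_t$ to $\hat\bX_t\hat\bX_t^\top$, we therefore delete or negate only eigenvalues of modulus at most $\|\bN_t\|_2$. It follows that $\|\hat\bX_t\hat\bX_t^\top-\bX_t\bX_t^\top\|_2\le3\|\bN_t\|_2$. By Lemma~\ref{lem:proc}, the error $\zeta_t=\hat d_{MV}(\hat\bX_t,\bX_t)$ satisfies
\[
\zeta_t\max\big\{\zeta_t,\ \sigma_d(\bX_t)/\sqrt n\big\}\le24\eta(B_t+\eta).
\]
If $\kappa<4d\eta$, this gives $\zeta_t\le7\sqrt\eta\le14\sqrt d\,\theta$. If $\kappa\ge4d\eta$, then \eqref{eq:kappa} and \eqref{eq:mom} give $\sigma_d(\bX_t)^2/n\ge\kappa B_t^2/2$, so either $\zeta_t\le\eta$ or $\zeta_t\le24\eta\sqrt{2/\kappa}+24\eta$. In every case $\zeta_t\le\zeta:=58\sqrt d\,\theta$.

By the triangle inequality, $\hat d_{MV}(\hat\bX_s,\hat\bX_t)$ is within $2\zeta$ of $\hat d_{MV}(\bX_s,\bX_t)$, and the latter is at most $2$. Together with \eqref{eq:samp}, this yields
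\[
\delta\le8d\eta+2\zeta(4+2\zeta)\le K_d\,\theta.\qedhere
\]
\end{proof}

\section{Proofs of Theorem~\ref{thm:walk} and the corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:cons}]
Since $|\hat t-t^*|\le T$, by enlarging $K$ we may assume that $m\ge m_0$, $\eta\le1$ and $K_d\theta\le c/4$. Insert Theorem~\ref{thm:dist} into \eqref{eq:det}, and use $\lambda_1\ge cm$ and $\lambda_2=O(1)$. The last assertion follows from $\theta\le\sqrt\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:walk}]
The latent positions are nonnegative scalars, so $d_{MV}$ is the $L^2$ distance and is Euclidean. Every increment has variance at most $1/(4m)$, and $\EE X_t=\psi_Z(t)-c_0+O(1/m)$. Hence, uniformly over $s,t\in\cT$,
\[
d_{MV}(X_s,X_t)^2=(\psi_Z(s)-\psi_Z(t))^2+O(1/m),
\]
which gives (ii). Double centering yields
\begin{equation}\label{eq:walk}
E=zz^\top+R_0,\qquad z=P\psi_Z,\qquad\max_{i,j}|(R_0)_{ij}|=O(1/m).
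\end{equation}
By Riemann sums, $\|z-\psi_Z\|_\infty=O(1/m)$ and $\|z\|^2=\Theta(m)$. As $\|R_0\|_F=O(1)$, Weyl's inequality gives (iii). The matrix $xx^\top$ is a best rank one approximation to $E$, so $\sum_{i\ge2}\lambda_i^2\le\|R_0\|_F^2$, which gives (iv).

For (i), put $v=x/\sqrt{\lambda_1}$. The eigenvalue equation gives
\[
x=\frac{z^\top v}{\sqrt{\lambda_1}}\,z+\frac{R_0v}{\sqrt{\lambda_1}},\qquad(z^\top v)^2=\lambda_1-v^\top R_0v=\lambda_1+O(1).
\]
Since $\|R_0v\|_\infty=O(m^{-1/2})$, we get $\|x-w_m\psi_Z\|_\infty=O(1/m)$, where $w_m$ is the sign of $z^\top v$. The function $\psi_Z$ is Lipschitz, so the interpolant of $x$, extended linearly to $[0,t_1]$, is also within $O(1/m)$ of $w_m\psi_Z$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:walk}]
We may assume that $\eta+1/m$ is smaller than any fixed positive constant. Theorem~\ref{thm:dist} with $\kappa=\min\{p,q\}^2$ gives $\delta=O(\eta)$ with the stated probability. By \eqref{eq:walk}, all entries of $\hat E-zz^\top$ are then $O(\eta+1/m)$. Lemma~\ref{lem:eig} gives a nonzero multiple $y$ of $\hat\psi$ with $\|y-\psi_Z\|_\infty=O(\eta+1/m)$. Shift time by $1/m$, so that the first sampled time is $0$, and apply Lemma~\ref{lem:knot}.
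\end{proof}

\end{document}
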